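\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}

\title{Short convergence proofs and a sharp block size for\\
Bregman optimization of the conditional value-at-risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asness, Keith, Lazarov, Malandii, and Uryasev proposed \textsc{EASIeST}, a randomized block Bregman proximal point method for minimizing the conditional value-at-risk. Its convergence theorem cannot be proved in the form stated in June 2026, because it fails for a problem with three scenarios. We give short proofs of two corrected statements. The first retains the original rate and the convergence of the iterates. It applies to full blocks and, more generally, to blocks that pass a computable test. The second concerns random blocks of $d+2$ scenarios, where $d$ is the dimension of the decision set. Under an explicit condition on the sampling and the step sizes, the iterates approach the dual solution set almost surely, for arbitrary convex losses. Its proof rests on one application of Helly's theorem. Examples show that $d+2$ is sharp, that the original step-size condition is insufficient, and that the iterates may oscillate if the dual solution is not unique.
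\end{abstract}

\section{Introduction and motivation}

The conditional value-at-risk (CVaR) \cite{RU} averages a loss over its worst outcomes, and it is a standard objective in finance, design, and learning. It is nonsmooth, and only a small fraction of the scenarios determine its value. The \textsc{EASIeST} method of Asness et al.\ \cite{A1} responds to both features by keeping a probability vector over the scenarios and revising a random block of its entries at each iteration.

The main theorem of \cite{A1}, restated as Claim~\ref{claim} below, asserts that these vectors converge to a dual solution. \emph{That statement is false at full strength} (Example~\ref{ex:size}). Our aim is therefore to find correct hypotheses and to prove convergence under them as simply as we can.

\subsection{Related work on Bregman and block-coordinate methods}

With full blocks, \textsc{EASIeST} is the Bregman proximal point method of Censor and Zenios \cite{CZ}, Eckstein \cite{Eck}, and Chen and Teboulle \cite{CT}. Our proof for that case is the argument of \cite{CT} reduced to what this problem needs, and we claim no new idea for it. The test that extends it to other blocks is modeled on the relative error criterion of Solodov and Svaiter \cite{SS}.

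Closest to our randomized result is a later revision \cite{A2} of \cite{A1}, in which the authors themselves separate the full-block and randomized cases. For the latter they impose a uniform block-coverage condition. They use blocks of at least $\min\{n,2(d+1)\}$ of the $n$ scenarios, or pairs if the dual objective is continuously differentiable. The coverage hypothesis, the dependence of the block size on $d$, and the use of pairs in the smooth case are thus due to them. We had access to \cite{A2} only as far as its Section~3.1. We can therefore compare block sizes, but not the remaining hypotheses, the conclusions, or the proofs of its Theorems~4--6.

Small working sets that certify a fraction of the optimality gap were introduced for quadratic programs by Hush and Scovel \cite{HS} and List and Simon \cite{LS}; see also \cite{BPS}. Lemma~\ref{lem:helly} is a nonsmooth counterpart of their results. Using Helly's theorem to single out a few decisive scenarios is familiar from scenario optimization \cite{CC}.

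Our counterexamples also have precedents. Coordinate descent is well known to stall on nonsmooth, nonseparable functions; see the discussion in \cite{Tseng}. Chen, Li, and So \cite{CLS} showed that Bregman methods can linger near nonoptimal boundary points. Bolte and Pauwels \cite{BP} constructed smooth convex functions on which alternating minimization does not converge.

\subsection{Background}

Let $p_1,\dots,p_n>0$ be scenario probabilities, let $\alpha\in(0,1)$, and put $u_i=p_i/(1-\alpha)$. Let $\cX$ be a nonempty convex set whose affine hull has dimension $d$, and let $F=(F_1,\dots,F_n):\cX\to\R^n$ have convex components. The CVaR of the loss at $x$ equals $\max_{q\in\cQ}\ip{q}{F(x)}$, where
\[
\cQ=\{q\in\R^n:\ 0\le q\le u,\ \one^\top q=1\},
\qquad \ri\cQ=\{q\in\cQ:\ 0<q<u\}.
\]
The dual problem is to minimize
\[
\varphi(q)=-\inf_{x\in\cX}\ip{q}{F(x)}\in(-\infty,+\infty]
\]
over $\cQ$. As a supremum of linear functions, $\varphi$ is convex and lower semicontinuous, so it attains its minimum $\varphi^\star$ on $\cQ$. Throughout, $q^\star$ denotes an arbitrary minimizer.

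For $q\in\cQ$ and $r\in\ri\cQ$, the logits and the Fermi--Dirac divergence are
\[
s_i(r)=\ln\frac{r_i}{u_i-r_i},\qquad
D(q,r)=\sum_{i=1}^n\Big[q_i\ln\frac{q_i}{r_i}+(u_i-q_i)\ln\frac{u_i-q_i}{u_i-r_i}\Big],
\]
with $0\ln0=0$. An \emph{exact step} from $r\in\ri\cQ$, with step size $\gamma>0$ and block $\cB\subseteq\{1,\dots,n\}$, first finds a minimizer $(\hat x,\hat t)\in\cX\times\R$ of
\begin{equation}\label{eq:sub}
f(x,t)=t+\sum_{i\notin\cB}r_i\big(F_i(x)-t\big)
+\frac1\gamma\sum_{i\in\cB}u_i\ln\Big(1+e^{s_i(r)+\gamma(F_i(x)-t)}\Big).
\end{equation}
With $z=F(\hat x)-\hat t\,\one$, it then returns the vector $q^+$ given by
\begin{equation}\label{eq:update}
s_i(q^+)=s_i(r)+\gamma z_i\quad(i\in\cB),\qquad q_i^+=r_i\quad(i\notin\cB).
\end{equation}
\textsc{EASIeST} starts at $q^0\in\ri\cQ$ and obtains $q^{k+1}$ from $q^k$ by an exact step with data $(\gamma_k,\cB_k)$. As in \cite{A1}, exact solution presupposes that the subproblems have minimizers. We write $z^k$ for the vector $z$ of step $k$, and
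\[
\Delta_k=\varphi(q^k)-\varphi^\star,\qquad \Gamma_k=\gamma_0+\dots+\gamma_{k-1}.
\]

\begin{claim}[The convergence theorems of {\cite[Section~3.3]{A1}}]\label{claim}
Let each block consist of at least two indices, drawn without replacement from a distribution $\pi^k$ with positive entries. Then $\Delta_k\le D(q^\star,q^0)/\Gamma_k$. If $\Gamma_k\to\infty$, then $q^k$ converges almost surely to a minimizer of $\varphi$.
\end{claim}

\subsection{Contributions}

We replace Claim~\ref{claim} by two theorems and delimit their scope.

\begin{itemize}
\item \emph{Full and tested blocks.} Both conclusions of the claim hold on every run whose blocks pass the test \eqref{eq:test}, as full blocks always do (Theorem~\ref{thm:full}). The proof needs none of the following tools used in \cite{A1}: minimax duality, subdifferentials, the Robbins--Siegmund theorem, Pinsker's inequality, and Pauwels' theorem on Bregman functions \cite{Pau}.
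\item \emph{Random blocks.} With no test, blocks of size $\min\{n,d+2\}$ give almost sure convergence to the solution set once $\Gamma_k\to\infty$ is replaced by \eqref{eq:steps} (Theorem~\ref{thm:random}). We assume neither differentiability nor boundedness.
\item \emph{Limits.} The block size cannot be lowered to $d+1$, the condition $\Gamma_k\to\infty$ is insufficient even for linear $\varphi$, and convergence to the solution set need not be convergence to a point (Examples~\ref{ex:size}--\ref{ex:osc}).
\end{itemize}

\subsection{Paper organization}

Section~\ref{sec:step} examines a single step, and Section~\ref{sec:conv} proves the two theorems. The counterexamples, on which those proofs do not depend, are in Section~\ref{sec:ex}. Section~\ref{sec:end} records what is left unresolved.

\section{The block Bregman step}\label{sec:step}

This section collects three elementary properties of $D$ and derives one inequality for an exact step.

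\subsection{The Bregman divergence}

Let $q\in\cQ$ and $r,r'\in\ri\cQ$. The function $D(\cdot,r)-D(\cdot,r')$ is affine with gradient $s(r')-s(r)$. Evaluating it at $r'$ gives the three-point identity of \cite{CT},
\begin{equation}\label{eq:three}
D(q,r)-D(q,r')-D(r',r)=\ip{q-r'}{s(r')-s(r)}.
\end{equation}
We also have
\begin{equation}\label{eq:D}
D(q,r)\ge\tfrac12\|q-r\|_2^2,\qquad\text{and}\qquad D(q,r)\to0\ \text{ as }r\to q.
\end{equation}
Indeed, the $i$th summand of $D(\cdot,r)$ vanishes together with its derivative at $r_i$, and its second derivative is at least $1/q_i\ge1$. For the limit, each term $a\ln(a/a')$ tends to $0$ as $a'\to a$ if $a>0$, and is identically $0$ if $a=0$.

\subsection{Optimality conditions}

\begin{lemma}[Optimality conditions]\label{lem:opt}
A pair $(\hat x,\hat t)$ minimizes \eqref{eq:sub} if and only if the vector $q^+$ in \eqref{eq:update} satisfies
\begin{equation}\label{eq:opt}
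\one^\top q^+=1\qquad\text{and}\qquad \varphi(q^+)=-\ip{q^+}{F(\hat x)}.
\end{equation}
In particular, an exact step has $q^+\in\ri\cQ$ and $\varphi(q^+)<\infty$.
\end{lemma}

\begin{proof}
Write $f(x,t)=t+H(F(x)-t\one)$. The function $H$ is smooth, convex, and increasing in each argument, and $\nabla H(z)=q^+$. At a minimizer, differentiation in $t$ gives $\one^\top q^+=1$. For $x\in\cX$ and $\tau\in(0,1]$, convexity of the $F_i$ gives
\[
H\big(z+\tau(F(x)-F(\hat x))\big)\ \ge\ f\big(\hat x+\tau(x-\hat x),\hat t\big)-\hat t\ \ge\ H(z).
\]
Differentiating at $\tau=0$ yields $\ip{q^+}{F(x)-F(\hat x)}\ge0$, which proves \eqref{eq:opt}. Conversely, \eqref{eq:opt} and convexity of $H$ give $f(x,t)-f(\hat x,\hat t)\ge\ip{q^+}{F(x)-F(\hat x)}\ge0$.
\end{proof}

\begin{lemma}[One-step inequality]\label{lem:one}
For an exact step and every $q\in\cQ$,
\begin{equation}\label{eq:one}
\gamma\big(\varphi(q^+)-\varphi(q)\big)\le D(q,r)-D(q,q^+)-D(q^+,r)+\gamma\sum_{i\notin\cB}(q_i-r_i)z_i .
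\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:opt}, $\varphi(q^+)-\varphi(q)\le\ip{q-q^+}{F(\hat x)}=\ip{q-q^+}{z}$. Multiply by $\gamma$. By \eqref{eq:update}, the terms with $i\in\cB$ add up to $\ip{q-q^+}{s(q^+)-s(r)}$. Now apply \eqref{eq:three}.
\end{proof}

The last sum in \eqref{eq:one} vanishes if $q$ agrees with $r$ outside $\cB$. Hence $q^+$ is the unique minimizer of $\gamma\varphi+D(\cdot,r)$ among such $q$. The choice $q=r$ shows that
\begin{equation}\label{eq:mono}
\varphi(q^+)<\varphi(r)\quad\text{unless } q^+=r.
\end{equation}

\begin{remark}[The gap in the original proof]
The argument of \cite{A1} uses \eqref{eq:one} at $q=q^\star$ without the last sum. But $q^\star$ need not agree with $q^k$ outside $\cB_k$, and positive sampling probabilities do not control that sum.
\end{remark}

Both of our theorems are expressed through the largest possible value of a term of this sum, namely the \emph{residual}
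\begin{equation}\label{eq:res}
v_i(\zeta;r)=\max_{0\le a\le u_i}(a-r_i)\zeta=(u_i-r_i)\,\zeta_++r_i\,(-\zeta)_+\ \ge0,
\qquad \zeta\in\R,
\end{equation}
where $\zeta_+=\max\{\zeta,0\}$.

\section{Convergence analysis}\label{sec:conv}

We first treat steps whose omitted residuals are small. We then show that a random block has a definite chance of making progress even if they are not.

\subsection{Convergence for full and tested blocks}

\begin{theorem}[Convergence in function values and in iterates]\label{thm:full}
Suppose that every step satisfies
\begin{equation}\label{eq:test}
\gamma_k\sum_{i\notin\cB_k}v_i(z_i^k;q^k)\le D(q^{k+1},q^k),
\end{equation}
which is automatic when $\cB_k=\{1,\dots,n\}$. Then $\Delta_k\le D(q^\star,q^0)/\Gamma_k$ for all $k\ge1$. If $\Gamma_k\to\infty$, then $q^k$ converges to a minimizer of $\varphi$.
\end{theorem}

\begin{proof}
By \eqref{eq:one} and \eqref{eq:test}, every minimizer $q^\star$ satisfies
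\begin{equation}\label{eq:fejer}
0\le\gamma_k\Delta_{k+1}\le D(q^\star,q^k)-D(q^\star,q^{k+1}).
\end{equation}
Since $\Delta_k$ is nonincreasing by \eqref{eq:mono}, summation gives $\Gamma_k\Delta_k\le D(q^\star,q^0)$.

Let $\Gamma_k\to\infty$, and let $\bar q$ be a cluster point of $(q^k)$ in the compact set $\cQ$. By lower semicontinuity, $\bar q$ is a minimizer, so $D(\bar q,q^k)$ is nonincreasing by \eqref{eq:fejer}. By \eqref{eq:D}, it tends to $0$ along a subsequence. Therefore $\frac12\|\bar q-q^k\|_2^2\le D(\bar q,q^k)\to0$.
\end{proof}

The test involves only quantities produced by the step. It can be enforced for any sampler by enlarging the block and solving again until it holds, at worst with the full block.

\subsection{Descent on a small block}

For the rest of this section, let
\[
b=\min\{n,d+2\},
\]
with the alternative choice $b=2$ allowed if $\varphi$ is continuously differentiable on $\cQ$, boundary included. We use Helly's theorem in the following form \cite[Theorem~21.6]{Roc}: \emph{if finitely many convex subsets of $\R^N$ have no common point, then some $N+1$ or fewer of them have no common point.}

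Fix $r\in\ri\cQ$ with $\varphi(r)<\infty$, and define on $\cX\times\R$
\[
g(x)=\varphi(r)+\ip{r}{F(x)}\ge0,\qquad R_i(x,t)=g(x)+v_i\big(F_i(x)-t;r\big).
\]
Each $R_i$ is convex. Indeed, by \eqref{eq:res} it is the maximum over $a\in[0,u_i]$ of the convex functions
\[
\varphi(r)+\sum_{j\ne i}r_jF_j(x)+aF_i(x)-(a-r_i)t .
\]
If $q\in\cQ$ agrees with $r$ outside a nonempty set $S$, then $-\varphi(q)\le\ip{q}{F(x)}$ and $\one^\top(q-r)=0$ give, for all $(x,t)$,
\begin{equation}\label{eq:weak}
\varphi(r)-\varphi(q)\ \le\ g(x)+\sum_{i\in S}(q_i-r_i)\big(F_i(x)-t\big)\ \le\ \sum_{i\in S}R_i(x,t).
\end{equation}

\begin{lemma}[A small certifying set]\label{lem:helly}
For each $\varepsilon>0$ there is $\delta>0$, independent of $r$, with the following property. If $\varphi(r)-\varphi^\star\ge\varepsilon$, then some set $S$ of $b$ indices satisfies
\[
\max_{i\in S}R_i(x,t)\ge2\delta\qquad\text{for all }(x,t)\in\cX\times\R .
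\]
For $b=\min\{n,d+2\}$ one can take $\delta=\varepsilon/(2n)$.
\end{lemma}

\begin{proof}
\emph{General case.} By \eqref{eq:weak} with $q=q^\star$, the $n$ convex sets $\{(x,t):R_i(x,t)<\varepsilon/n\}$ have no common point. They lie in an affine space of dimension $d+1$, so some $\min\{n,d+2\}$ of them have no common point.

\emph{Differentiable case.} Put $h=q^\star-r$, so that $\ip{\nabla\varphi(r)}{h}\le-\varepsilon$. With unit vectors $\mathbf e_i$, write
\[
h=\sum_{i,j:\ h_i>0>h_j}h^{ij},\qquad h^{ij}=\frac{2h_i|h_j|}{\|h\|_1}(\mathbf e_i-\mathbf e_j).
\]
Each $r+h^{ij}$ lies in $\cQ$, and some pair has $\ip{\nabla\varphi(r)}{h^{ij}}\le-\varepsilon/n^2$. Since $\nabla\varphi$ is uniformly continuous on $\cQ$, there is $\tau\in(0,1]$, independent of $r$, such that $\varphi(r)-\varphi(r+\tau h^{ij})\ge\tau\varepsilon/(2n^2)$. By \eqref{eq:weak}, we may take $S=\{i,j\}$ and $\delta=\tau\varepsilon/(8n^2)$.
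\end{proof}

The progress of a step depends on how close $r$ is to the bounds. We measure this by
\[
m(r)=\min_i\min\{r_i/u_i,\ 1-r_i/u_i\}>0 .
\]

\begin{lemma}[Descent]\label{lem:desc}
If an exact step from $r$ has $R_i(\hat x,\hat t)\ge2\delta>0$ for some $i\in\cB$, then
\[
\varphi(r)-\varphi(q^+)\ge\frac\delta2\,\min\Big\{1,\ m(r)\big(e^{(1-\alpha)\delta\gamma}-1\big)\Big\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:opt},
\[
\varphi(r)-\varphi(q^+)=g(\hat x)+\sum_{j\in\cB}(q_j^+-r_j)z_j ,
\]
and every term of the sum is nonnegative by \eqref{eq:update}. If $g(\hat x)\ge\delta$, we are done. Otherwise $v_i(z_i;r)\ge\delta$, and so $|z_i|\ge\delta/u_i\ge(1-\alpha)\delta$. Solving \eqref{eq:update} for $q_i^+$ gives
\[
(q_i^+-r_i)z_i=\frac{\kappa}{1+\kappa}\,v_i(z_i;r),\qquad \kappa=a\big(e^{\gamma|z_i|}-1\big),
\]
where $a=r_i/u_i$ if $z_i>0$ and $a=1-r_i/u_i$ if $z_i<0$. Finally, $a\ge m(r)$ and $\kappa/(1+\kappa)\ge\frac12\min\{1,\kappa\}$.
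\end{proof}

\subsection{Convergence for random blocks}

Let $\cF_k$ be the finite $\sigma$-algebra generated by $\cB_0,\dots,\cB_{k-1}$, and write $m_k=m(q^k)$. The step size $\gamma_k$ and the number $\rho_k\ge0$ below may depend on these earlier blocks.

\begin{theorem}[Almost sure convergence]\label{thm:random}
Suppose that $\mathbb P(S\subseteq\cB_k\mid\cF_k)\ge\rho_k$ for every $k$ and every set $S$ of $b$ indices. Suppose also that, almost surely,
\begin{equation}\label{eq:steps}
\sum_k\rho_k\min\big\{1,\ m_k(e^{c\gamma_k}-1)\big\}=\infty\qquad\text{for every }c>0 .
\end{equation}
Then, almost surely, $\varphi(q^k)\downarrow\varphi^\star$ and every cluster point of $(q^k)$ minimizes $\varphi$. In particular, if the minimizer is unique, then $\|q^k-q^\star\|_1\to0$ almost surely.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$, take $\delta$ from Lemma~\ref{lem:helly}, and let $\theta_k$ be the $k$th term of \eqref{eq:steps} for $c=(1-\alpha)\delta$. Let $k\ge1$, so that $\Delta_k<\infty$. If $\Delta_k\ge\varepsilon$, Lemma~\ref{lem:helly} provides a set $S$ determined by $q^k$, and Lemma~\ref{lem:desc} applies whenever $S\subseteq\cB_k$. No step increases $\varphi$, so
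\begin{equation}\label{eq:drift}
\E[\Delta_k-\Delta_{k+1}\mid\cF_k]\ge\tfrac12\delta\,\theta_k\,1_{\{\Delta_k\ge\varepsilon\}} .
\end{equation}
Taking expectations and summing gives
\[
\E\sum_{k\ge1}\theta_k1_{\{\Delta_k\ge\varepsilon\}}\le2\,\E\Delta_1/\delta<\infty .
\]
Since $\sum_k\theta_k=\infty$, almost surely $\Delta_k<\varepsilon$ for some $k$, and hence for all later $k$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ shows that $\Delta_k\downarrow0$ almost surely. The other assertions follow from lower semicontinuity and compactness.
\end{proof}

The usual recursion for randomized coordinate descent \cite{Nes} turns \eqref{eq:drift} into a rate.

\begin{corollary}[Rate in expectation]
Let $b=\min\{n,d+2\}$ and $\Delta_0<\infty$. Assume the sampling hypothesis of Theorem~\ref{thm:random}, and let $\lambda_k>0$ be constants with $\rho_k\min\{1,m_k\gamma_k\}\ge\lambda_k$. Then, for $k\ge1$,
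\[
\E\Delta_k\le\frac{C}{\lambda_0+\dots+\lambda_{k-1}},\qquad C=4n\max\Big\{\Delta_0,\ \frac{2n}{1-\alpha}\Big\}.
\]
\end{corollary}

\begin{proof}
When $\Delta_k>0$, the argument for \eqref{eq:drift} applies with $\varepsilon=\Delta_k$ and $\delta=\Delta_k/(2n)$. Using $e^y-1\ge y$ and $\Delta_k\le\Delta_0$, we obtain
\[
\E[\Delta_k-\Delta_{k+1}\mid\cF_k]\ge\frac{\lambda_k\Delta_k}{4n}\min\Big\{1,\frac{(1-\alpha)\Delta_k}{2n}\Big\}\ge\frac{\lambda_k\Delta_k^2}{C}.
\]
By Jensen's inequality, $a_k=\E\Delta_k$ satisfies $a_{k+1}\le a_k-\lambda_ka_k^2/C$. Thus $1/a_{k+1}\ge1/a_k+\lambda_k/C$ as long as $a_{k+1}>0$. Summation completes the proof.
\end{proof}

\begin{remark}[Meeting the hypotheses]
If at least $b$ indices are drawn successively without replacement from $\pi^k$, one can take $\rho_k=(\min_i\pi_i^k)^b$. This is bounded away from zero for uniform sampling and for the mixture $\pi^k=(1-\eta)q^k+\eta p$, $\eta\in(0,1)$, of \cite{A2}. In that case \eqref{eq:steps} holds whenever $\sum_km_k\gamma_k=\infty$.

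If, in addition, $|F_i|\le L$ on $\cX$, then \eqref{eq:steps} holds for any schedule with $\gamma_k/\Gamma_k\to\infty$, such as $\gamma_k=k!$. Indeed, a step conserves the mass of its block, so $\hat t$ lies between the smallest and largest loss in the block. Hence $|z_i^k|\le2L$ and $m_k\ge m_0e^{-2L\Gamma_k}$.
\end{remark}

\section{Counterexamples}\label{sec:ex}

In each example $p$ is uniform, $\cX$ is compact, and $F$ is continuous, so all subproblems have minimizers.

\subsection{Block size}

\begin{example}[Blocks of size $d+1$ can stall]\label{ex:size}
Let $d\ge1$, $n\ge d+2$, and $\alpha\in(0,1)$. Let $\cX$ be the unit simplex in $\R^{d+1}$. Set $F_i(x)=x_i$ for $i\le d+1$ and $F_i=0$ otherwise. This is a minimum-CVaR portfolio problem with $d+1$ assets, and
\[
\varphi(q)=-\min\{q_1,\dots,q_{d+1}\}.
\]
Start at $q^0=p$. A block of at most $d+1$ indices either omits some $i\le d+1$ or equals $\{1,\dots,d+1\}$. In the first case $q_i^+=1/n$. In the second, $q_1^+,\dots,q_{d+1}^+$ have mean $1/n$. Either way $\varphi(q^+)\ge-1/n=\varphi(p)$, so $q^+=p$ by \eqref{eq:mono}.

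Thus $q^k=p$ for all $k$, for all step sizes and all such blocks. But $p$ is not optimal, since moving a little mass from scenario $n$ to each of the first $d+1$ scenarios lowers $\varphi$.

Both conclusions of Claim~\ref{claim} therefore fail with probability one, even for the choice $\pi^k=q^k$ recommended in \cite{A1}. The smallest instance has $\cX=[0,1]$, $F(x)=(x,1-x,0)$, and blocks of size two. For $\alpha=\frac12$ it gives $\varphi(q^k)=-\frac13$ for all $k$, whereas $\varphi^\star=-\frac12$.
\end{example}

\subsection{Step sizes}

In the remaining examples $n=4$, the function $\varphi$ is continuously differentiable, and the blocks are independent uniformly distributed pairs. The sampling hypothesis of Theorem~\ref{thm:random} thus holds with $b=2$ and $\rho_k=\frac16$.

\begin{example}[Constant steps can fail for a linear objective]\label{ex:steps}
Let $\alpha=\frac58$, so that $u_i=\frac23$. Let $F\equiv(21,20,0,0)$ and $\gamma_k=1$. The only minimizer is $q^\star=(\frac23,\frac13,0,0)$. Start at $q^0=\frac23(0.11,\,0.99,\,0.2,\,0.2)$.

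A step on $\{i,j\}$ with $F_i\ge F_j$ raises $s_i$ and lowers $s_j$ by nonnegative amounts that add up to $F_i-F_j$. Hence $s_3$ and $s_4$ stay negative. For $j=3,4$, put $y_j=s_2+s_j$. Initially $y_j=\ln(99/4)>2$.

Suppose that $y_j\ge2$ and the block is $\{2,j\}$. Scenario $j$ can lose no more mass than scenario $2$ has room for. With $\sigma(s)=1/(1+e^{-s})$, this gives
\[
e^{s_j^+}\ge\sigma(s_j^+)\ge\sigma(s_j)-\sigma(-s_2)\ge\tfrac12e^{s_j}-e^{s_j-2}\ge e^{s_j-2}.
\]
So $s_j$ falls by at most $2$, and $s_2$ rises by at least $18$. While $y_3,y_4\ge2$, the increment of $y_j$ is therefore at least
\[
16\ \text{ on }\{2,3\}\text{ and }\{2,4\},\qquad -1\ \text{ on }\{1,2\},\qquad -21\ \text{ on }\{1,j\},\qquad 0\ \text{ otherwise}.
\]
These lower bounds define two random walks started at $0$, each with mean increment $10/6$. By the strong law of large numbers, there is an integer $N$ such that both stay above $-16N$ with positive probability. Preceding this event by $N$ draws of $\{2,3\}$, we see that both stay nonnegative with positive probability.

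On that event, induction gives $y_3,y_4\ge2$ at every iteration. Hence $s_2>2$ and $q_2^k>\frac12$ for all $k$. The iterates stay away from $q^\star$, although $\Gamma_k\to\infty$.
\end{example}

\subsection{Convergence in iterates}

\begin{example}[Oscillation under the hypotheses of Theorem~\ref{thm:random}]\label{ex:osc}
Let $\alpha=\frac12$, so that $u_i=\frac12$, and let $\cX=[-1,1]$. Put $w(x)=x^5\sin(1/x)/60$ with $w(0)=0$. Then $w'(0)=0$, $|w(x)|\le|x|$, and $|w''|\le\frac12$ on $\cX$. Define
\[
F(x)=\tfrac12x^2\,\one+\big(w(x),\,-w(x),\,x,\,-x\big).
\]
The losses are strongly convex, so $\ip{q}{F(\cdot)}$ has a unique minimizer $x(q)$. It depends continuously on $q$, and $\varphi$ has the continuous gradient $-F(x(q))$. With $y(q)=q_4-q_3$,
\[
\frac{d}{dx}\ip{q}{F(x)}=x+(q_1-q_2)w'(x)-y(q).
\]
Hence $x(q)$ has the sign of $y(q)$, and $x(q)=y(q)$ whenever $w'(y(q))=0$.

Start at $q^0=(\frac14,\frac14,\frac15,\frac3{10})$. Any step from a point $r$ with $y(r)>0$ has $\hat x>0$. Otherwise $F_3(\hat x)$ would be the smallest loss and $F_4(\hat x)$ the largest. This would force $y(q^+)\ge y(r)>0$, contradicting $\hat x=x(q^+)\le0$. It follows that $y(q^k)>0$, that $q_3^k$ is nondecreasing, and that $q_4^k$ is nonincreasing. Thus $\mu_k=q_1^k+q_2^k$ stays in $[\frac25,\frac35]$.

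We choose the step sizes adaptively, in rounds $\ell=0,1,\dots$ of two steps each. Pick $a\in(0,y(q^{2\ell}))$ with $w'(a)=0$ and $(-1)^\ell w(a)>0$. Such points exist between consecutive zeros of $w$. Obtain $\tilde q$ from $q^{2\ell}$ by moving mass from scenario $4$ to scenario $3$ until $y(\tilde q)=a$, and set
\[
\gamma_{2\ell}=\frac{(s_3-s_4)(\tilde q)-(s_3-s_4)(q^{2\ell})}{2a}>0 .
\]
By Lemma~\ref{lem:opt}, the block $\{3,4\}$ then leads to $\tilde q$, with $\hat x=a$.

From $\tilde q$, a step of size $\gamma$ on $\{1,2\}$ again has $\hat x=a$, and it adds $2\gamma w(a)$ to $s_1-s_2$. As $\gamma\to\infty$, the resulting value of $(-1)^\ell(q_1-q_2)$ tends to $\min\{\mu_{2\ell},1-\mu_{2\ell}\}\ge\frac25$. Choose $\gamma_{2\ell+1}\ge1/m_{2\ell+1}$ so large that this value exceeds $\frac14$.

The odd-numbered steps guarantee \eqref{eq:steps}, so Theorem~\ref{thm:random} applies. Almost surely, the blocks $\{3,4\},\{1,2\}$ are drawn in this order in infinitely many rounds of each parity. Hence $q_1^k-q_2^k$ is infinitely often above $\frac14$ and infinitely often below $-\frac14$.
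\end{example}

\section{Conclusion}\label{sec:end}

The original convergence argument for \textsc{EASIeST} omits the contribution of the scenarios outside the block, and its conclusion fails as a result. When that contribution is absent or small, the classical telescoping argument recovers the full conclusion in a few lines. For random blocks, Helly's theorem shows that $d+2$ scenarios suffice for descent, and no smaller number does in general.

Our conditions are sufficient, and we do not claim that they are necessary. In particular, Theorem~\ref{thm:random} does not settle the case of proper blocks with $\pi^k=q^k$ and geometrically growing step sizes, which is the configuration of the stochastic experiments in \cite{A1}.

\end{document}
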